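# A short proof of the worst-case complexity bounds for adaptive cubic regularisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cartis, Gould & Toint (*Math. Programming* **130(2)**, 2011, pp 295–319) showed that their algorithm ARC$_{(S)}$ reduces the gradient norm to $\epsilon$ within $\mathcal O(\epsilon^{-3/2})$ iterations. We give a short, self-contained proof of this result and its explicit constants. As in that paper, we assume Lipschitz continuous gradient and Hessian, Hessian approximations that are accurate along the step, a lower bound on the objective values, and a positive lower bound on the regularisation weight. Successful and unsuccessful iterations are counted together: a rejected step raises the weight, and the decrease guaranteed by an accepted step is proportional to the weight. The argument also sharpens the bound. If each rejection at least doubles the weight, the original bound on successful iterations bounds all iterations, up to an additive constant. The $\mathcal O(\epsilon^{-3})$ bounds for second-order criticality in a subspace follow when the step minimizes the model globally over that subspace.

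## 1 Introduction

Cubic regularisation methods for minimizing a smooth function $f:\mathbb R^n\to\mathbb R$ originate with Griewank [9], and their worst-case complexity was first analysed by Nesterov and Polyak [10]. In the adaptive framework of Cartis, Gould and Toint [3, 4], the step from an iterate $x_k$ approximately minimizes

$$m_k(s)\stackrel{\rm def}{=}f(x_k)+g_k^Ts+\tfrac12 s^TB_ks+\tfrac13\sigma_k\|s\|^3. \tag{1.1}$$

Here $g_k=g(x_k)$ is the gradient of $f$, the symmetric matrix $B_k$ approximates the Hessian $H(x_k)$, the weight $\sigma_k>0$ is adjusted dynamically, and the norm is Euclidean.

The main result of [4], its Corollary 5.3, concerns the variant ARC$_{(S)}$. (We use the numbering of the March 2009 revision.) Under the assumptions recalled in §2.2 and §3, the weights lie in an interval $[\sigma_{\min},L_0]$. For $\epsilon\le1$, the first iteration $l_1$ with $\|g_{l_1+1}\|\le\epsilon$ then satisfies

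$$l_1\le\left\lceil(1+\kappa_u)(2+\kappa_s)\,\epsilon^{-3/2}\right\rceil, \tag{1.2}$$

where $\kappa_s$ accounts for the successful iterations and $\kappa_u$, a multiple of $\log(L_0/\sigma_{\min})$, for the unsuccessful ones. The proof rests on five auxiliary results, two of them established in [3]. Three are local estimates, on the model decrease, the weight and the step length. The other two count the successful and the unsuccessful iterations.

Later analyses are more streamlined, but treat modified algorithms. Birgin, Gardenghi, Martínez, Santos and Toint [2] change the inner termination rule and the acceptance ratio, and limit how fast the weight may fall; see also [1, 5]. Their argument retains the two counts, as does that of Dussault and Orban [8, Theorem 2.4], who bound the length of each run of rejections.

Closest to our approach is that of Curtis and Scheinberg [7, §4.3], to whom we credit the use, in this setting, of one quantity that progresses at every iteration. They take a tuned combination of $f(x_k)$ and $\|g_k\|^{3/2}/\sigma_k$, for a scheme whose weight changes by at most a fixed factor per iteration. They quote the local estimates, and their bound involves $\|g_0\|$ and does not yield (1.2).

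In this paper, we exploit the fact that the decrease guaranteed by a successful iteration is *proportional to* $\sigma_k$. The proofs in [1, 2, 4, 5, 8] replace this factor by its lower bound. If it is kept, the decrease pays both for the successful iteration and for the rejections that raised the weight. A single count of a few lines then gives

$$l_1\le\omega\,\kappa_s\,\epsilon^{-3/2}+\kappa_u, \tag{1.3}$$

where $\omega\le1+\kappa_u$ always, and $\omega=1$ if each rejection at least doubles the weight. This implies (1.2). The count needs no separate theorem on unsuccessful iterations, no gradient term in the potential, and no limit on how fast the weight falls. The simplification lies in this count. The three local estimates are those of [3, 4, 10], and we prove them in full from one identity and one Taylor bound.

Section 2 states the algorithm and the counting argument. The first-order bound is proved in §3.1, and the second-order bounds of [4] in §3.2 and §3.3. We conclude in §4. Assumption labels are those of [4].

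## 2 A cubic regularisation algorithm and its iteration count

### 2.1 The algorithm

**Algorithm 2.1: ARC$_{(S)}$** [4].

Fix $x_0$, $\sigma_0>0$, $1<\gamma_1\le\gamma_2$, $0<\eta_1\le\eta_2<1$ and $\kappa_\theta\in(0,1)$. For $k=0,1,\dots$:

1. Choose $B_k$ and a step $s_k$ such that
$$g_k^Ts_k+s_k^TB_ks_k+\sigma_k\|s_k\|^3=0,\qquad s_k^TB_ks_k+\sigma_k\|s_k\|^3\ge0, \tag{2.1}$$
$$\|\nabla m_k(s_k)\|\le\kappa_\theta\min(1,\|s_k\|)\,\|g_k\|. \tag{2.2}$$
If $s_k=0$, stop.

2. Let $\rho_k=[f(x_k)-f(x_k+s_k)]/[f(x_k)-m_k(s_k)]$.

3. If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise it is *unsuccessful* and $x_{k+1}=x_k$.

4. Choose
$$\sigma_{k+1}\in\begin{cases}(0,\sigma_k]&\text{if }\rho_k>\eta_2,\\ [\sigma_k,\gamma_1\sigma_k]&\text{if }\eta_1\le\rho_k\le\eta_2,\\ [\gamma_1\sigma_k,\gamma_2\sigma_k]&\text{if }\rho_k<\eta_1.\end{cases} \tag{2.3}$$

In [4], the step must also satisfy a Cauchy condition, and $\{B_k\}$ is assumed bounded. Neither requirement is used here.

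Eliminating $g_k^Ts_k$ from (1.1) by means of (2.1), we find

$$f(x_k)-m_k(s_k)=\tfrac12\left(s_k^TB_ks_k+\sigma_k\|s_k\|^3\right)+\tfrac16\sigma_k\|s_k\|^3\ge\tfrac16\sigma_k\|s_k\|^3. \tag{2.4}$$

Hence $\rho_k$ is well defined and $\{f(x_k)\}$ is nonincreasing. Since $\nabla m_k(0)=g_k$, condition (2.2) lets the algorithm stop only if $g_k=0$. A stop in Step 1 is not counted as an iteration.

### 2.2 An iteration complexity property

As in [4], we assume throughout that

$$f(x_k)\ge f_{\rm low}\quad\text{and}\quad\sigma_k\ge\sigma_{\min}>0,\quad\text{for all }k, \tag{2.5}$$

and we write $\Delta=f(x_0)-f_{\rm low}$. Given an upper bound $L_0$ on the weights, to be supplied by Lemma 3.1, let

$$\kappa_u\stackrel{\rm def}{=}\frac{\log(L_0/\sigma_{\min})}{\log\gamma_1},\qquad \omega\stackrel{\rm def}{=}\max\left\{\frac{1+p}{\gamma_1^{\,p}}:\ p\in\mathbb Z,\ 0\le p\le\kappa_u\right\}. \tag{2.6}$$

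Clearly $\omega\le1+\kappa_u$. If $\gamma_1\ge2$, then $\omega=1$, because $2^p\ge1+p$.

**Theorem 2.1.** Let (2.5) hold, let $\sigma_k\le L_0$ for all $k$, and let $\delta>0$. Suppose that iterations $0,\dots,j-1$ are performed and that each successful one satisfies

$$f(x_k)-f(x_{k+1})\ge\frac{\sigma_k}{\sigma_{\min}}\,\delta. \tag{2.7}$$

Then $j\le\omega\Delta/\delta+\kappa_u$.

**Proof.** Let $p_k$ be the largest integer with $\gamma_1^{p_k}\le\sigma_k/\sigma_{\min}$, so that $0\le p_k\le\kappa_u$, and set

$$\Phi_k=\frac{\omega}{\delta}\,[f(x_0)-f(x_k)]+p_k.$$

Let $k<j$. If $k$ is unsuccessful, the first term is unchanged and $p_{k+1}\ge p_k+1$, by (2.3). If $k$ is successful, the first term grows by at least $\omega\gamma_1^{p_k}\ge1+p_k$, while the second falls by at most $p_k$. In both cases $\Phi_{k+1}\ge\Phi_k+1$. As $\Phi_0\ge0$, we obtain $j\le\Phi_j\le\omega\Delta/\delta+\kappa_u$. □

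## 3 Iteration complexity bounds for ARC$_{(S)}$

The remaining assumptions are the following.

**AF.3** $\quad f\in C^2(\mathbb R^n)$.

**AF.4** $\quad\|g(x)-g(y)\|\le\kappa_{\rm H}\|x-y\|$ for all $x,y$ in a set containing the iterates.

**AF.6** $\quad\|H(x)-H(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

**AM.4** $\quad\|(H(x_k)-B_k)s_k\|\le C\|s_k\|^2$ for all $k$.

We use the constants of [4, (5.4), (5.6)],

$$L_0\stackrel{\rm def}{=}\max\left(\sigma_0,\tfrac32\gamma_2(C+L)\right),\qquad \kappa_g\stackrel{\rm def}{=}\sqrt{\frac{1-\kappa_\theta}{\frac12L+C+L_0+\kappa_\theta\kappa_{\rm H}}}. \tag{3.1}$$

The next lemma supplies both inputs to Theorem 2.1. It combines the estimates of [4, Lemmas 5.1, 5.2] with (2.4), keeping the factor $\sigma_k$.

**Lemma 3.1.** Let AF.3, AF.4, AF.6 and AM.4 hold. Then $\sigma_k\le L_0$ for all $k$, and every successful iteration satisfies

$$f(x_k)-f(x_{k+1})\ge\tfrac16\eta_1\kappa_g^3\,\sigma_k\,\|g_{k+1}\|^{3/2}. \tag{3.2}$$

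**Proof.** Write $r=\|s_k\|$, $K=\frac12L+C$ and $e(t)=g(x_k+ts_k)-g_k-tB_ks_k$. We have $e(0)=0$, and AF.6 and AM.4 give $\|e'(t)\|=\|(H(x_k+ts_k)-B_k)s_k\|\le(Lt+C)r^2$. Therefore

$$\|e(t)\|\le Ktr^2,\qquad 0\le t\le1. \tag{3.3}$$

It follows that

$$f(x_k+s_k)-m_k(s_k)=\int_0^1s_k^Te(t)\,dt-\tfrac13\sigma_kr^3\le\left(\tfrac12K-\tfrac13\sigma_k\right)r^3.$$

If $\sigma_k\ge\frac32K$, then $\rho_k\ge1>\eta_2$, and so $\sigma_{k+1}\le\sigma_k$. Otherwise $\sigma_{k+1}\le\frac32\gamma_2K\le L_0$. The bound on the weights follows by induction.

Now let $k$ be successful, so that $g_{k+1}=e(1)-\sigma_krs_k+\nabla m_k(s_k)$. By (3.3), (2.2) and AF.4,

$$\begin{aligned}\|g_{k+1}\|&\le(K+L_0)r^2+\kappa_\theta\min(1,r)\left(\|g_{k+1}\|+\kappa_{\rm H}r\right)\\&\le(K+L_0+\kappa_\theta\kappa_{\rm H})r^2+\kappa_\theta\|g_{k+1}\|.\end{aligned}$$

Thus $r\ge\kappa_g\|g_{k+1}\|^{1/2}$, and (3.2) follows from (2.4) and $\rho_k\ge\eta_1$. □

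### 3.1 A bound for approximate first-order optimality

The main result is now immediate.

**Corollary 3.2.** Let AF.3, AF.4, AF.6, AM.4 and (2.5) hold. Given $\epsilon>0$, set

$$N_1\stackrel{\rm def}{=}\kappa_s\epsilon^{-3/2},\qquad\kappa_s\stackrel{\rm def}{=}\frac{6\Delta}{\eta_1\sigma_{\min}\kappa_g^3}. \tag{3.4}$$

i) In the entire run, at most $N_1$ successful iterations have $\|g_{k+1}\|>\epsilon$.

ii) If $\|g_0\|>\epsilon$, there is a first iteration $l_1$ with $\|g_{l_1+1}\|\le\epsilon$. At most $N_1+1$ of the iterations $0,\dots,l_1$ are successful, and

$$l_1\le\omega N_1+\kappa_u. \tag{3.5}$$

**Proof.** Let $\delta=\frac16\eta_1\kappa_g^3\sigma_{\min}\epsilon^{3/2}$, so that $\Delta/\delta=N_1$. By (3.2), every successful iteration with $\|g_{k+1}\|>\epsilon$ satisfies (2.7). In particular it lowers $f$ by at least $\delta$, which proves i).

If $\|g_0\|,\dots,\|g_j\|$ all exceed $\epsilon$, then the algorithm does not stop at $x_j$, and Theorem 2.1 gives $j\le\omega N_1+\kappa_u$. Hence $l_1$ exists, and the choice $j=l_1$ yields (3.5). Every successful $k<l_1$ is counted in i). □

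This contains each assertion of [4, Corollary 5.3], where $\kappa_s$ and $\kappa_u$ are denoted by $\kappa_{\rm S}^s$ and $\kappa_{\rm S}^u$. The successful iterations with $\min(\|g_k\|,\|g_{k+1}\|)>\epsilon$, which are the ones counted there, are among those in i). Moreover, for $\epsilon\le1$, (3.5) and $\omega\le1+\kappa_u$ give

$$l_1+1\le(1+\kappa_u)(1+N_1)\le(1+\kappa_u)(1+\kappa_s)\,\epsilon^{-3/2},$$

which implies (1.2). Including the evaluations at $x_0$, reaching $x_{l_1+1}$ costs at most $\omega N_1+\kappa_u+2$ function values and $N_1+2$ gradients, apart from any used to form $B_k$.

### 3.2 A bound for approximate second-order optimality in a subspace

As in [4, §5.2], suppose from now on that, for each $k$,

$$s_k\text{ minimizes }m_k\text{ globally over the range of a matrix }Q_k\text{ with orthonormal columns,} \tag{3.6}$$

and let $\mu_k\stackrel{\rm def}{=}-\lambda_{\min}(Q_k^TB_kQ_k)$. The analysis in [4] relies on the characterization of the global minimizers of a cubic model. It suffices instead to evaluate the model at one point. This is the eigenpoint device of trust-region theory [6, §6.6], used for cubic models in [11], for example.

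**Corollary 3.3.** Let AF.3, AF.4, AF.6, AM.4, (2.5) and (3.6) hold. Given $\epsilon>0$, set

$$N_2\stackrel{\rm def}{=}\kappa_{\rm curv}\epsilon^{-3},\qquad\kappa_{\rm curv}\stackrel{\rm def}{=}\frac{6L_0^3\Delta}{\eta_1\sigma_{\min}}. \tag{3.7}$$

i) In the entire run, at most $N_2$ successful iterations have $\mu_k>\epsilon$.

ii) If $\mu_0>\epsilon$, there is a first iteration $l_2$ with $\mu_{l_2+1}\le\epsilon$. At most $N_2$ of the iterations $0,\dots,l_2$ are successful, and

$$l_2+1\le\omega N_2+\kappa_u. \tag{3.8}$$

**Proof.** Suppose that $\mu_k>0$. Choose a unit vector $v$ in the range of $Q_k$ with $v^TB_kv=-\mu_k$, and with its sign such that $g_k^Tv\le0$. By (3.6) and $\sigma_k\le L_0$,

$$f(x_k)-m_k(s_k)\ge f(x_k)-m_k\!\left(\frac{\mu_k}{\sigma_k}v\right)\ge\frac{\mu_k^3}{6\sigma_k^2}\ge\frac{\sigma_k\mu_k^3}{6L_0^3}.$$

So the algorithm does not stop while $\mu_k>0$. Also, every successful iteration with $\mu_k>\epsilon$ satisfies (2.7) with $\delta=\eta_1\sigma_{\min}\epsilon^3/(6L_0^3)$. Since $\Delta/\delta=N_2$, this proves i).

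If $\mu_0,\dots,\mu_{j-1}$ all exceed $\epsilon$, Theorem 2.1 gives $j\le\omega N_2+\kappa_u$. Hence $l_2$ exists, and $j=l_2+1$ yields (3.8). Every successful $k\le l_2$ is counted in i). □

For $\epsilon\le1$, the right-hand side of (3.8) is at most $[(1+\kappa_u)\kappa_{\rm curv}+\kappa_u]\epsilon^{-3}$, and we recover [4, Corollary 5.4].

### 3.3 A bound for approximate first- and second-order optimality

It remains to make both measures small at the same index. Under (3.6), the algorithm stops only where $g_k=0$ and $\mu_k\le0$, so we may set aside the case in which it stops at $x_0$.

Here a successful step need not satisfy (2.7), as it may lead to a point with a small gradient but significant negative curvature. For this last result we therefore bound the total count in terms of the successful one, as in [4], and keep the factor $1+\kappa_u$.

**Corollary 3.4.** Let the assumptions of Corollary 3.3 hold, let $\epsilon>0$, and suppose that the algorithm does not stop at $k=0$. Then there is a first iteration $l_3\ge0$ with $\max(\|g_{l_3+1}\|,\mu_{l_3+1})\le\epsilon$. At most $N_1+N_2+1$ of the iterations $0,\dots,l_3$ are successful, and

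$$l_3+1\le(1+\kappa_u)(N_1+N_2+1)+\kappa_u. \tag{3.9}$$

**Proof.** Let $j\ge1$ be such that $\max(\|g_k\|,\mu_k)>\epsilon$ for $1\le k<j$. Then iterations $0,\dots,j-1$ are all performed. Denote by $n_k$ the number of successful iterations with index less than $k$.

Consider a successful $k<j$ other than the first, and let $k'$ be the preceding successful iteration. As $g_k=g_{k'+1}$, either $\|g_{k'+1}\|>\epsilon$ or $\mu_k>\epsilon$. Distinct $k$ have distinct $k'$, so parts i) of Corollaries 3.2 and 3.3 give $n_j\le N_1+N_2+1$.

With $p_k$ as in the proof of Theorem 2.1, the nonnegative quantity $(1+\kappa_u)n_k+p_k$ grows by at least one at every iteration. Thus $j\le(1+\kappa_u)n_j+\kappa_u$. Hence $l_3$ exists, and we may take $j=l_3+1$. □

For $\epsilon\in(0,1)$, let $\kappa_{\rm fs}^s=\kappa_s+\kappa_{\rm curv}+1$. Then $N_1+N_2+1\le\kappa_{\rm fs}^s\epsilon^{-3}$, and the right-hand side of (3.9) is at most $[(1+\kappa_u)\kappa_{\rm fs}^s+\kappa_u]\epsilon^{-3}$. These are the bounds of [4, Corollary 5.5].

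## 4 Conclusions

Under the hypotheses of [4], the $\mathcal O(\epsilon^{-3/2})$ bound for ARC$_{(S)}$ follows from the identity (2.4), the Taylor bound (3.3), and one quantity that grows at every iteration. No result of [3] or [4] is assumed, and no constant is weakened.

Keeping the weight in the decrease estimate removes the separate count of unsuccessful iterations from Corollaries 3.2 and 3.3. When $\gamma_1\ge2$, it also makes the logarithmic term in those two bounds additive rather than multiplicative, even if the weight is reset to $\sigma_{\min}$ whenever (2.3) allows.
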